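# A superlinear lower bound for solving monotone equations with polylogarithmic sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sparsity does not guarantee that a monotone system can be solved with a nearly linear number of equation evaluations. We construct strongly monotone Lipschitz systems of $n$ equations in which each equation involves at most $(\log n)^C$ known variables. The condition number and the initial distance to the root are at most $\exp((\log n)^C)$. Every method, even an adaptive and randomized one, needs $n^{6/5-o(1)}$ evaluations of single equations in the worst case. The systems are gradients of convex functions. It follows that the nearly linear bound known for sums of low-dimensional convex elements does not extend to convex sums of nonconvex elements. The result is asymptotic and does not cover banded systems or a bounded number of variables per equation.

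**Keywords:** Nonlinear monotone equations, Derivative-free methods, Sparse systems, Oracle complexity

**AMS Subject Classification:** 90C06, 90C56, 90C60, 65H10, 68Q17

## Introduction

We study the cost of solving

$$F(x)=0, \tag{1}$$

where $n$ is large and $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{2}$$

Many derivative-free methods for monotone equations combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]. One example is the self adaptive spectral method of Koorapetse and Kaelo [2], and a recent one is given in [3]. In all ten test problems of [2], each equation involves at most three variables. The reported evaluation counts show little dependence on $n$, so the observed cost is about linear in $n$.

We ask whether any method can guarantee such a cost on sparse monotone systems. Suppose that each equation involves $k$ known variables. Can (1) be solved with $n\cdot\mathrm{poly}(k,\log n,\log L)$ evaluations of single equations?

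Several results suggest that it can. An affine equation is determined by $k+1$ evaluations, and the sparse differences of Curtis, Powell and Reid [4] make Newton's method cheap near a regular root. Global results are available when $F$ is the gradient of a partially separable function

$$f(x)=\sum_j f_j(x_{S_j}), \tag{3}$$

where each *element* $f_j$ depends on a small set $S_j$ of variables [5]. For convex Lipschitz elements, Dong, Jiang, Lee, Padmanabhan and Ye [6] reach relative accuracy $\varepsilon$ with $O(m\log(m/\varepsilon))$ element evaluations, where $m=\sum_j|S_j|$. This is the closest earlier work. For convex elements and small treewidth, nearly linear time is also possible [7].

The classical lower bounds do not answer the question. They either restrict the iterates to a span of earlier information or hide directions in high-dimensional functions [8–12]. The first restriction excludes sparse linear algebra, and the second device destroys sparsity.

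We prove that the answer is negative. With $k$ and $\log L$ bounded by a fixed power of $\log n$, and a root of norm at most $L$, every method needs $n^{6/5-o(1)}$ evaluations to find a point with $\|F(x)\|\le1$. The method may be randomized, may choose each equation and point adaptively, and may use unlimited arithmetic and memory. The same bound holds for minimizing (3) when the sum is convex but the elements need not be. We know of no earlier bound of the form $n^{1+c}$, $c>0$, for either problem in this range of parameters.

The next section describes the hard systems. The "Complexity analysis" section verifies their properties and proves the lower bound, and the "Conclusion" section states what remains open.

## Construction

We consider the following class.

**Assumption 1**

(i) *The map $F$ satisfies (2), and its root has norm at most $L$.*

(ii) *Each equation involves at most $k$ variables, and each variable occurs in at most $k$ equations. This pattern is known to the method.*

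An *evaluation* returns $F_i(x)$ for one chosen index $i$ and point $x$. A *method* is any measurable, possibly randomized, rule for choosing evaluations and an output.

The construction has two parts. The first is a hidden path whose links must be discovered in order, in the spirit of lower bounds for parallel optimization [11, 12]. Polynomial codes, as in [13], keep errors from growing along the path.

The second part makes the discovery of each link cost almost $n$ evaluations. We add large random functions to the elements in pairs that cancel in the sum, an idea related to the masking of circuits [14]. The pairs are arranged so that a small set of evaluations cannot cancel them. The arrangement uses a real version of the lossless condenser of Ta-Shma, Umans and Zuckerman [15], which builds on [16, 17]. Its analysis uses a peeling argument of the kind familiar from expander codes [18].

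**Parameters.** Let $p$ be a large prime and $q=p^{10}$. A positive quantity is *tame* if it is at most $\exp((\log p)^C)$ for an absolute constant $C$. A product of polylogarithmically many uniformly tame factors is tame. We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$.

Lemma 1 below provides integers $r,s$ between $(\log p)^2$ and $(\log p)^{O(1)}$, a tame integer $K_0$, and linear maps

$$M_\sigma:\mathbb R^{Br}\to\mathbb R^r,\qquad \|M_\sigma\|\le1,\qquad \sigma\in[s],\qquad B=\lceil s^{4/5}\rceil,$$

with the following property.

**(C)** Let $Z$ have at most $q$ points, at mutual distances at least $\Delta>0$. Call $(z,\sigma)\in Z\times[s]$ a *collision* if $\|M_\sigma(z-z')\|\le\Delta/K_0$ for another $z'\in Z$. Then there are at most $s|Z|/20$ collisions.

Put

$$D=\left\lceil\frac{5\log p}{\log s}\right\rceil,\qquad T=\left\lfloor\frac{p}{1000\cdot4^D}\right\rfloor,\qquad E=\lfloor(s/2)^D\rfloor .$$

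Then $D\to\infty$ and $D=o(\log p)$, so that

$$p^5\le s^D\le sp^5,\qquad B^D\ge p^4,\qquad TE=p^{6-o(1)}. \tag{4}$$

**Variables.** Let $\mathcal A$ be the set of the $p^4$ polynomials of degree at most three over $\mathbb F_p$. Choose unit vectors $c_a\in\mathbb R^{r-2}$, $a\in\mathcal A$, with $c_a^Tc_{a'}\le1/2$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability. The first variables are the *weights* $w_{t,a}$, for $t\in[T+1]$ and $a\in\mathcal A$.

The next variables are vectors in $\mathbb R^r$, called *wires*. For $0\le l\le D$, the wires of level $l$ are $y_{\alpha,\omega}$, with $\alpha\in[B]^{D-l}$ and $\omega\in[s]^l$. For $l<D$, each pair $\alpha\in[B]^{D-l-1}$, $\omega\in[s]^l$ defines a *gate*. Its input is $z=(y_{\alpha j,\omega})_{j\in[B]}$, and its $\sigma$th output is $y_{\alpha,\omega\sigma}$, with intended value $M_\sigma z$. Each wire of level $D$ is the input of a *sink*. Thus the descendants of any wire of level zero form an $s$-ary tree that reaches each of the $s^D$ sinks once.

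Label $Tp^3$ of the wires of level zero by $(t,\xi,i,j)\in[T]\times\mathbb F_p^3$. Their intended values are

$$\Big(\sum_{a(\xi)=i}w_{t,a},\ \sum_{a(\xi)=i}w_{t,a}c_a,\ \sum_{a(\xi)=j}w_{t+1,a}\Big). \tag{5}$$

We compute these values and the totals $\sum_aw_{t,a}$ by a linear circuit, whose intermediate results are the remaining variables. A sum over $\{a(\xi)=i\}$ is a combination of the $p$ Fourier coefficients on $\mathbb F_p^4$ at the multiples of $(1,\xi,\xi^2,\xi^3)$. The fast Fourier transform [19] therefore gives a real circuit with $O(rTp^4\log p)$ operations, polylogarithmic depth and tame coefficients. Each operation has at most two arguments. After inserting copies, each variable is used at most twice. Errors in the operations are amplified by at most a tame factor.

The total number of scalar variables satisfies

$$p^5\le n\le p^{5+o(1)}. \tag{6}$$

A path $a_1,\dots,a_{T+1}$ in $\mathcal A$ determines a point $x^\circ$. Set $w_{t,a_t}=1$, set the other weights and the unlabelled wires of level zero to zero, and give all remaining variables their intended values. Fix a tame $R\ge n$ with $\|x^\circ\|\le R$ for all paths, and put

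$$\delta=1/p,\qquad \nu=\delta/q^2,\qquad \mu=\delta/R^2 .$$

**Links.** Write a wire of level zero as $y=(u,v,u')\in\mathbb R\times\mathbb R^{r-2}\times\mathbb R$. Define

$$\mathcal C=\{\|v\|\le u\le1,\ 0\le u'\le1\},\qquad \ell_a(y)=10c_a^Tv-9u-u' .$$

Each $\ell_a$ is $14$-Lipschitz. Since $\|c_a+c_{a'}\|\le\sqrt3$ for $a\ne a'$, the sum $\ell_a+\ell_{a'}$ is nonpositive on $\mathcal C$. Hence

$$\ell_a(y)+\ell_{a'}(y)\le28\operatorname{dist}(y,\mathcal C). \tag{7}$$

Let $\chi$ be a nonincreasing $C^3$ piecewise polynomial, equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\phi(t)$ equal $0$ for $t\le0$, $t^2/(2\nu)$ on $[0,\nu]$, and $t-\nu/2$ for $t\ge\nu$. For each of the $q^2$ *offsets* $\zeta\in\{2\delta+\nu,2\delta+2\nu,\dots,3\delta\}$, set

$$\beta_{a,\zeta}(y)=\phi\big(\ell_a(y)-100\delta-\zeta\big)\,\chi\Big(\frac{\operatorname{dist}(y,\mathcal C)-\zeta}{\nu}\Big).$$

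This function is nonnegative, and its gradient has a tame Lipschitz constant. It is supported in

$$\mathcal C_a=\{y:\ \ell_a(y)\ge100\delta,\ \operatorname{dist}(y,\mathcal C)\le4\delta\}.$$

**Masks.** Put

$$K=100q^2K_0,\qquad N=\lceil20\log q\rceil+1,\qquad \rho_l=K^{-Nl}\nu/14\quad(0\le l\le D).$$

An *atom* is a function on $\mathbb R^r$ of the form

$$\chi\big((\|y-c\|-b)/\rho_D\big)\,y_j,\qquad 0\le j\le r, \tag{8}$$

where $y_0$ means $1$, $c\in(\rho_D/r)\mathbb Z^r$, $\|c\|\le2R^2$, and $b\in(0,1]$ is a multiple of $\rho_D$. The number of atoms is tame, and so are their $C^3$ norms. The *size* of a linear combination of atoms is the sum of the absolute values of its coefficients.

Every wire will carry a function $h:\mathbb R^r\to\mathbb R$. Suppose that the inputs of a gate carry $h^1,\dots,h^B$ and its outputs carry $h_1,\dots,h_s$. The function of that gate is

$$g(z)=\sum_{j=1}^Bh^j(z_j)-\sum_{\sigma=1}^sh_\sigma(M_\sigma z). \tag{9}$$

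The function $g$ of a sink is the function on its input wire. Let $\pi$ act on each coordinate by a nondecreasing $C^3$ piecewise polynomial with tame derivatives, which is the identity on $[-3R,3R]$ and has values in $[-4R,4R]$. The functions $g\circ\pi$ will be the only unknown elements.

**The known part.** For a closed convex set $G$ and $\epsilon>0$, define

$$\Gamma(z)=\Big(\frac{\operatorname{dist}(z,G)^2}{\epsilon^2}+\frac{\|z\|^2}{R^2}\Big)^{1/2},\qquad \Pi_{G,\epsilon}=(\Gamma-1)_+^2 .$$

Fix $a_1\in\mathcal A$. Let $f_0$ be $\mu\|x\|^2$ plus $P$ times the sum of these penalties:

(a) the squared error of each operation of the linear circuit;

(b) $(1-w_{1,a_1})_+^2$, each $(-w_{t,a})_+^2$, and $(\theta-1)_+^2$ for each computed total $\theta$;

(c) $\Pi_{\mathcal C,\delta}(y)$ for each wire $y$ of level zero;

(d) $\|y-M_\sigma z\|^2+\Pi_{G_\sigma,\epsilon}(z,y)$ for each gate input $z$ and its $\sigma$th output $y$, where $G_\sigma$ is the graph of $M_\sigma$.

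The constants $P$ and $\epsilon$, and the constant $\tau$ below, are fixed in the proof of Theorem 1.

**Algorithm 1** Generation of a hard system

1. Draw $a_2,\dots,a_{T+1}\in\mathcal A$ and offsets $\zeta_1,\dots,\zeta_T$ independently and uniformly.
2. For $t\in[T]$ and $\xi\in\mathbb F_p$, put $\beta_{a_t,\zeta_t}$ on the wire $(t,\xi,a_t(\xi),a_{t+1}(\xi))$. These $p$ functions form *link* $t$. Put zero on the other wires of level zero.
3. On each wire of positive level put a *mask*, that is, a combination of all atoms with independent $\mathcal N(0,\tau^2)$ coefficients.
4. Set $f=f_0+\sum g\circ\pi$, summing over gates and sinks, and $F=\nabla f/\mu$.

Each element of $f$ has at most $(B+1)r$ variables, and each variable occurs in at most $s+O(1)$ elements. So Assumption 1(ii) holds with polylogarithmic $k$.

Each variable occurs in at most one unknown element. An evaluation can therefore be simulated, using the chain rule, by one *query*. A query returns the value and gradient of one function $g$ at a point with coordinates in $[-4R,4R]$. We prove the lower bound for queries.

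## Complexity analysis

We first supply the maps used above.

**Lemma 1** *For large $p$, there are $r,s,K_0$ and $M_1,\dots,M_s$ of the stated sizes that satisfy* (C).

*Proof* Let $m$ be the least power of two with $m\ge80\log_2q$, and let $d=300\log_2m$. By Hoeffding's inequality, two random words in $[20]^d$ agree in more than $d/10$ places with probability at most $e^{-d/200}<m^{-2}$. Taking the graphs of $m$ suitable words gives sets $J_1,\dots,J_m\subset\Omega=[d]\times[20]$ with $|J_i|=d$ and pairwise intersections of size at most $d/10$.

Let $\Lambda=2^{19d}$. For $\omega\in\{0,1\}^\Omega$, the bits of $\omega$ outside $J_i$ encode an index $j_i(\omega)\in[\Lambda]$. An index $\sigma$ consists of a number $i\in[m]$ and an assignment of the bits in $J_i$, so $s=m2^d$. Let $I_\sigma$ be the set of all $j_{i'}(\omega)$ with $i'\ne i$ and $\omega$ extending that assignment. For each $i'$, at least $0.9d$ bits of $j_{i'}(\omega)$ are fixed. Hence

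$$|I_\sigma|\le r:=m2^{18.1d},\qquad Br\le2m^22^{18.9d}\le\Lambda/2 .$$

For $j\in[\Lambda]$ put $\lambda_j(z)=\Lambda^{-1}\sum_{i=1}^{Br}z_i(j/\Lambda)^{i-1}$. Let $M_\sigma z=(\lambda_j(z))_{j\in I_\sigma}$, padded with zeros. Then $\|M_\sigma\|\le1$. Any $Br$ of the functionals form a scaled Vandermonde matrix, whose inverse has tame norm by Cramer's rule. So there is a tame integer $K_1$ such that every $z$ satisfies $|\lambda_j(z)|\ge\|z\|/K_1$ for at least half of the indices $j$. Set $K_0=3qK_1$.

Let $Z$ be as in (C). For each $j$, divide the real line into half-open intervals of length $\Delta/K_1$ whose endpoints are farther than $\Delta/K_0$ from $\lambda_j(Z)$. This is possible because $2q/K_0<1/K_1$. Replacing each $\lambda_j(z)$ by its interval turns $z$ into a word of length $\Lambda$. The words of distinct points differ in at least half of their positions. Points that collide under $M_\sigma$ have words that agree on $I_\sigma$.

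Let $X$ be the word of a uniform point of $Z$, and let $H$ denote entropy in bits. For every $\omega$, the chain rule gives

$$\sum_{i=1}^mH\big(X_{j_i(\omega)}\mid X_{j_1(\omega)},\dots,X_{j_{i-1}(\omega)}\big)\le\log_2q .$$

Choose $i$ and $\omega$ uniformly. Given the corresponding $\sigma$, the index $j_i(\omega)$ is uniform and the other indices lie in $I_\sigma$. So the average of $H(X_j\mid X_{I_\sigma})$ over $j$ and $\sigma$ is at most $1/80$.

Let $X'$ be a conditionally independent copy of $X$ given $\sigma$ and $X_{I_\sigma}$. Two independent samples from a distribution of entropy $H$ differ with probability at most $1-2^{-H}\le H$. Hence $X$ and $X'$ differ in an expected fraction at most $1/80$ of the positions, and $\Pr(X\ne X')\le1/40$. Given a collision, $X'\ne X$ has probability at least $1/2$. This proves (C). □

The next two lemmas show that the system is monotone and that solving it reveals the end of the path.

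**Lemma 2** *For every tame $A\ge1$ there are tame $1/\epsilon$ and $P_0$ with the following property. Suppose that $P\ge P_0$ is tame and that all masks and their first three derivatives are bounded by $A$. Then $F$ satisfies Assumption 1 with tame $L$, and $\min f\le\delta$. Moreover, $f+\delta$ is at least the sum of $\mu\|x\|^2$, the links, and $P$ times the penalties* (a)–(c).

*Proof* The function $\Gamma$ is convex, being the Euclidean norm of two nonnegative convex functions. Almost everywhere on $\{\Gamma>1\}$,

$$\nabla^2\Pi=2\nabla\Gamma\nabla\Gamma^T+2(\Gamma-1)\nabla^2\Gamma,$$

and this matrix lies between $(1-1/\Gamma)\nabla^2(\Gamma^2)$ and $\nabla^2(\Gamma^2)$. Thus $\Pi$ is convex, and its gradient is Lipschitz with constant $2\epsilon^{-2}+2R^{-2}$. Where $\Gamma\ge2$ we have $\Pi\ge1$ and, almost everywhere, $\nabla^2\Pi\succeq R^{-2}I$.

We regroup the unknown terms of $f$ by wires. A wire of level zero contributes $\beta+P\Pi_{\mathcal C,\delta}$, where $\beta=\beta\circ\pi$ is zero or some $\beta_{a,\zeta}$. Where $\Gamma<2$, the factor $\chi$ in $\beta_{a,\zeta}$ equals one, so $\beta$ is locally convex. Elsewhere $PR^{-2}I$ dominates the Hessian of $\beta$ for large $P$. So this contribution is convex.

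A wire of positive level contributes

$$\Theta(z,y)=h(\pi y)-h(M_\sigma\pi z)+P\|y-M_\sigma z\|^2+P\Pi_{G_\sigma,\epsilon}(z,y).$$

Where $\Gamma\ge2$, both $\Theta$ and its Hessian are nonnegative for large $P$. Where $\Gamma<2$, the map $\pi$ is the identity and $\|y-M_\sigma z\|\le3\epsilon$. There

$$\Theta\ge-A\|y-M_\sigma z\|+P\|y-M_\sigma z\|^2\ge-A^2/P .$$

For a direction $(z',y')$, put $b=M_\sigma z'$ and $c=y'-b$. If $P\ge A$, the second derivative of $\Theta$ in this direction is at least

$$-3A\epsilon\|b\|^2-2A\|b\|\|c\|+(2P-A)\|c\|^2\ge-(3A\epsilon+A^2/P)\|b\|^2 .$$

Choose $\epsilon$ and $P_0$ so that also $3A\epsilon+A^2/P_0\le\mu/n$.

There are at most $n$ wires. Hence the terms $\Theta$ sum to at least $-\delta$, which gives the last assertion, and $\nabla^2f\succeq\mu I$ almost everywhere. All terms have gradients with tame Lipschitz constants, so (2) holds. At $x^\circ$ the links, the penalties and the terms $\Theta$ vanish, so $\min f\le\mu R^2=\delta$. The root therefore satisfies $\mu\|x^*\|^2\le2\delta$, and its norm is tame. □

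**Lemma 3** *In Lemma 2, $P_0$ can be chosen so that the following also holds. If $f(x)\le\min f+\delta$, then $a_{T+1}$ is the unique maximizer of $a\mapsto w_{T+1,a}$. This applies in particular if $\|F(x)\|\le1$.*

*Proof* By strong convexity, $\|F(x)\|\le1$ implies $f(x)-\min f\le\mu/2\le\delta$.

Now let $f(x)\le\min f+\delta$. By Lemma 2, every link function is at most $3\delta$, and every penalty in (a) and (b) is at most $3\delta/P$. Obtain $\tilde w$ from $w$ by taking positive parts and then, for each $t$, rescaling to total one if the total exceeds one. If $P_0$ is a large enough tame number, then $\|\tilde w-w\|_\infty\le\delta$ and $\tilde w_{1,a_1}\ge1-\delta$. Also, each labelled wire $y$ is within $\delta$ of the value $\tilde y\in\mathcal C$ given by (5) at $\tilde w$.

On a wire of link $t$, the factor $\chi$ therefore equals one. So $\ell_{a_t}(y)\le107\delta$ and $\ell_{a_t}(\tilde y)\le121\delta$. With $e_t=1-\tilde w_{t,a_t}$, this gives, for every $\xi$,

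$$e_{t+1}-e_t\le121\delta+19\sum_{\substack{a\ne a_t\\ a(\xi)=a_t(\xi)}}\tilde w_{t,a}+\sum_{\substack{a\ne a_{t+1}\\ a(\xi)=a_{t+1}(\xi)}}\tilde w_{t+1,a}.$$

Distinct members of $\mathcal A$ agree at no more than three points. Averaging over $\xi$ yields $e_{t+1}-e_t\le181/p$. Since $T\le p/1000$, we obtain $e_{T+1}<1/4$, and the claim follows. □

We now show that the masks conceal a link. Call a function *$\rho$-flat* on a set if it is affine on the ball of radius $\rho$ about each point of the set. Call it *$\rho$-null* if it vanishes on those balls. The next lemma passes a function through one gate without changing any answer at that gate.

**Lemma 4** *Let $0\le l<D$. Let $Q\subset[-4R,4R]^{Br}$ and $Q_1,\dots,Q_s\subset\mathbb R^r$ have at most $q$ points each. Let $Y_1,\dots,Y_s\subset\mathbb R^r$ be finite, with average cardinality $\bar Y$. There is a set $X\subset Q$ with $|X|\le20\bar Y$ and the following property.*

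*Let $h$ be $\rho_l$-flat on $Q$ and $\rho_l$-null on $X$, and let $\Sigma\subset[s]$ have $|\Sigma|\ge s/2$. Then there are combinations of atoms $h_\sigma$, $\sigma\in\Sigma$, such that:*

(i) *$h=\sum_{\sigma\in\Sigma}h_\sigma\circ M_\sigma$ in a neighbourhood of $Q$;*

(ii) *$h_\sigma$ is $\rho_{l+1}$-flat on $Q_\sigma$ and $\rho_{l+1}$-null on $Y_\sigma$;*

(iii) *their sizes are at most a fixed tame multiple of $\max_Q(|h|+\|\nabla h\|)$.*

*Proof* We first remove points from $Q$ in stages, starting with $Z_0=Q$. At stage $t$, join two points of $Z_t$ if their distance is at most $K^t\rho_{l+1}$. Call the connected components *clusters*, let $n_t$ be their number, and choose a representative in each. Every cluster has diameter less than $d_t=qK^t\rho_{l+1}$. If $n_t\le20\bar Y$, stop and let $X$ be the set of representatives.

Otherwise consider the components for the next threshold $K^{t+1}\rho_{l+1}$. If there are at most $0.95n_t$ of them, put $Z_{t+1}=Z_t$.

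In the remaining case, fewer than $0.1n_t$ clusters merge with another cluster, since a merger of $j\ge2$ clusters lowers the count by at least $j/2$. Call the other clusters *isolated*. For an isolated cluster with representative $z$, call $\sigma$ *private* if $M_\sigma z$ is farther than $50qd_t$ from $Y_\sigma$ and from the images of all other representatives.

Apply (C) to the isolated representatives with $\Delta=K^{t+1}\rho_{l+1}$, so that $\Delta/K_0=100qd_t$. For fixed $\sigma$, any further point is within $50qd_t$ of at most one noncolliding image. The further points are those of $Y_\sigma$ and the images of the representatives that are not isolated. So the number of pairs of an isolated cluster and a nonprivate index is at most

$$sn_t/20+sn_t/10+s\bar Y<sn_t/5 .$$

Fewer than $0.8n_t$ isolated clusters can thus have more than $s/4$ nonprivate indices. Remove all the other isolated clusters to obtain $Z_{t+1}$. There are at least $0.1n_t$ of them.

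In both cases $n_{t+1}\le0.95n_t$. Hence the process stops at a stage $t^*\le N-1$, and $d_{t^*}\le\rho_l$. This defines $X$ independently of $h$ and $\Sigma$.

We build the $h_\sigma$ by treating the stages in reverse order, starting from $h_\sigma=0$. Put $\psi=h-\sum h_\sigma\circ M_\sigma$. Before stage $t$ is treated, we require that $\psi$ be $d_t$-flat on $Q$ and vanish near $Z_{t+1}$. The hypotheses give this for $t=t^*-1$.

Take a cluster removed at stage $t$, with representative $z$. At least $s/4$ of its private indices lie in $\Sigma$. Property (C), applied to pairs of points, shows that the maps $M_\sigma$ with these indices, stacked together, have smallest singular value at least $1/K_0$. So the affine function equal to $\psi$ on the $d_t$-ball about $z$ can be written as $\sum\varphi_\sigma\circ M_\sigma$ over these indices. Here the $\varphi_\sigma$ are affine, with coefficients at most a tame multiple of $|\psi(z)|+\|\nabla\psi(z)\|$.

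For each such $\sigma$, choose an atom centre $c$ within $\rho_D$ of $M_\sigma z$. Among the radii $b=5jd_t$, $1\le j\le2q+1$, choose one with

$$\big|\,\|y-c\|-b\,\big|>2d_t\qquad\text{for all }y\in M_\sigma Q\cup Q_\sigma .$$

This is possible because each point excludes at most one radius. The radius is admissible in (8), since it is a multiple of $\rho_D$ and $b\le15qd_t\le\rho_l$.

The corresponding cutoff in (8) is constant on the $d_t$-ball about each point of $M_\sigma Q\cup Q_\sigma$, and equals one on the ball about $M_\sigma z$. Since $\sigma$ is private, it vanishes on the $d_t$-balls about the points of $Y_\sigma$ and about the images of the other representatives. Add this cutoff times $\varphi_\sigma$ to $h_\sigma$.

These additions make $\psi$ vanish near the chosen cluster and do not change it near the other clusters of $Z_t$. They preserve flatness and (ii). Treating all removed clusters completes the induction step, and (i) holds after stage zero. Each stage increases the coefficients and $\max_Q(|\psi|+\|\nabla\psi\|)$ by at most a fixed tame factor. There are $O(\log p)$ stages, so (iii) holds. □

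Place a function $\beta$ on one wire of level zero, and zero on the others. We say that $\beta$ is *hidden* from a set of queries if we can place combinations of atoms, of total size at most $W$, on the higher wires so that every queried function $g$ vanishes near its query point. The constant $W$ is fixed in the next lemma.

Given a set $H$ of earlier queries, call $a\in\mathcal A$ *exposed* on the wire if there is a set $U$ of at most $E$ further queries such that $\beta_{a,\zeta}$ is not hidden from $H\cup U$ for more than $8q$ offsets $\zeta$. These conditions are semialgebraic, so the events used below are measurable.

**Lemma 5** *There is a tame $W$ such that, whenever $|H|\le TE$, at most $20^D|H|/s^D\le10^DT$ members of $\mathcal A$ are exposed on any given wire of level zero.*

*Proof* Choose a witnessing set $U_a$ for every exposed $a$. Let $H^+$ be the union of $H$ and all these sets. By (4), $|H^+|\le(T+p^4)E\le q$.

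We attach a finite set $Y$ to each wire in the tree of descendants, starting at level $D$. There $Y$ consists of the points at which $H$ queries the sink. At a gate, apply Lemma 4 with the following data. The set $Q$ consists of its queries in $H^+$, and $Y_\sigma$ is the set attached to its $\sigma$th output. The set $Q_\sigma$ consists of the values given to that output wire by the queries of $H^+$ at the next gate or sink. Attach to the incoming wire the projection of $X$ onto that wire. The set $Y$ obtained at level zero has at most $20^D|H|/s^D$ points.

A ball of radius $\rho_0$ meets at most one of the sets $\mathcal C_a$. Otherwise its centre would satisfy $\ell_a+\ell_{a'}\ge198\delta$ and be within $5\delta$ of $\mathcal C$, contrary to (7). So it suffices to show that, for every exposed $a$, the set $\mathcal C_a$ meets the $\rho_0$-ball about some point of $Y$.

Suppose that it does not. Then every $\beta_{a,\zeta}$ is $\rho_0$-null on $Y$. On a ball of radius $\rho_0$, both $\ell_a$ and the distance to $\mathcal C$ stay within $\nu$ of their values at the centre. So $\beta_{a,\zeta}$ is affine on that ball for all but at most eight offsets. Hence, for all but $8q$ offsets, it is $\rho_0$-flat on the queries of $H^+$ at the first gate. Fix such an offset.

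Call a wire of level $D$ *spoiled* if $U_a$ queries its sink. Call a lower wire spoiled if more than half of its children are spoiled. The wire of level zero is not spoiled, since that would require more than $(s/2)^D\ge|U_a|$ spoiled sinks.

Starting with $\beta_{a,\zeta}$, apply Lemma 4 along the tree, always taking for $\Sigma$ the unspoiled outputs. Part (ii) supplies the hypotheses at the next gate. By part (i) and (9), every gate function vanishes near its queries. A spoiled sink receives the zero function. An unspoiled sink is not queried by $U_a$, and its function vanishes near its queries in $H$ by part (ii).

By part (iii), applied through $D$ levels, the total size is at most a tame number independent of the queries. Take this number as $W$. Then $\beta_{a,\zeta}$ is hidden from $H\cup U_a$ for all but $8q$ offsets, a contradiction. □

The last lemma is a standard change of Gaussian measure, in a form that allows adaptive observations.

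**Lemma 6** *Let $\gamma$ be a standard Gaussian vector. A deterministic procedure makes a fixed number of observations, choosing a vector $v_j$ and a number $b_j$ from the earlier answers. It observes $v_j^T\gamma$ in model 0 and $v_j^T\gamma+b_j$ in model 1. Let $\mathcal E$ be the event that some $\eta$ with $\|\eta\|\le\theta$ satisfies $v_j^T\eta=b_j$ for all $j$. Then the total variation distance between the two laws of the answers is at most $\Pr_0(\mathcal E^c)+\theta/2$.*

*Proof* Stop just before the first observation for which no such $\eta$ exists, and apply the Gram–Schmidt process to the $v_j$. If $v_j$ depends linearly on the earlier vectors, its answer is the same combination of earlier answers in both models. Otherwise, let $\hat v_j$ be the new unit vector. Given the past, the new information has law $\mathcal N(0,1)$ in model 0 and $\mathcal N(\hat v_j^T\eta,1)$ in model 1. The latter mean does not depend on the choice of $\eta$.

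By Bessel's inequality, the squared means sum to at most $\theta^2$. The relative entropy of the stopped laws is therefore at most $\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $\theta/2$. Removing the stopping rule adds at most $\Pr_0(\mathcal E^c)$. □

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every $c<6/5$. For arbitrarily large $n$, there is a family of maps $F:\mathbb R^n\to\mathbb R^n$ satisfying Assumption 1, with a common sparsity pattern and*

$$k\le(\log n)^C,\qquad \log L\le(\log n)^C,$$

*which has these properties.*

(i) *Every method that makes at most $n^c$ evaluations fails on some member of the family, with probability greater than $1/2$, to return a point with $\|F(x)\|\le1$.*

(ii) *Each $F$ is a fixed multiple of the gradient of a convex function (3), with known sets $S_j$, $|S_j|\le(\log n)^C$ and $\sum_j|S_j|\le n(\log n)^C$. Every method that requests at most $n^c$ element values and gradients fails on some member, with probability greater than $1/2$, to return a point with $f(x)\le\min f+1/n$.*

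*Proof* Take $W$ from Lemma 5 and put $\tau=p^3W$. By Markov's inequality, there is a tame $A$ such that all masks and their first three derivatives are bounded by $A$ with probability at least $1-1/p$. Choose $\epsilon$ and $P$ by Lemmas 2 and 3. The family consists of the outcomes of Algorithm 1 that obey this bound.

By (4) and (6), $n^c\le TE$ for large $p$, and $1/n\le\delta$. By Lemma 3, a successful output in either part determines $a_{T+1}$. It therefore suffices to show that $TE$ queries to the random system identify $a_{T+1}$ with probability $o(1)$. By fixing its random choices, we may assume that the method is deterministic.

Divide the queries into $T$ periods of $E$ queries each. Let $H_t$ be the set of queries in the first $t$ periods. Let $\mathbb P_t$ describe the experiment in which all random choices are made as in Algorithm 1, but only links $1,\dots,t-1$ are placed on the wires. The true experiment is $\mathbb P_{T+1}$.

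Let $\varepsilon_t$ be the total variation distance, between $\mathbb P_t$ and $\mathbb P_{t+1}$, of the joint law of the path, the offsets and the answers in the first $t$ periods. Thus $\varepsilon_0=0$. We claim that

$$\varepsilon_t\le\varepsilon_{t-1}+\frac{10^DT}{p^2}+\frac{8p}{q}+\frac1{p^2}. \tag{10}$$

Let $\mathcal B_t$ be the event that, given $H_{t-1}$, the polynomial $a_t$ is exposed on one of the $p$ wires of link $t$. Since $H_0$ is empty, Lemma 5 shows that $\mathcal B_1$ is impossible.

For $t\ge2$, the set $H_{t-1}$ is independent of $(a_t,a_{t+1})$ under $\mathbb P_{t-1}$. Fix $\xi$ and condition on $H_{t-1}$, $a_{t+1}$ and $a_t(\xi)$. This fixes the wire and leaves $a_t$ uniform among $p^3$ polynomials. Lemma 5 and a union bound over $\xi$ give $\mathbb P_{t-1}(\mathcal B_t)\le10^DT/p^2$. Hence, for every $t$,

$$\mathbb P_t(\mathcal B_t)\le\varepsilon_{t-1}+10^DT/p^2 .$$

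Under $\mathbb P_t$, the offset $\zeta_t$ is independent of the path and the queries. So, outside $\mathcal B_t$, all $p$ functions of link $t$ are hidden from $H_t$, except with probability at most $8p/q$.

When they are hidden, add the corresponding combinations of atoms. By the linearity of (9), the contribution of link $t$ to all answers in $H_t$ then equals that of a shift of the mask coefficients. After division by $\tau$, this shift has norm at most $pW/\tau=p^{-2}$. Apply Lemma 6 conditionally on the path and the offsets, and average. This proves (10).

Summing (10) gives

$$\varepsilon_T\le\frac{10^DT^2}{p^2}+\frac{8pT}{q}+\frac{T}{p^2}\le\Big(\frac{10}{16}\Big)^D+o(1)=o(1).$$

Under $\mathbb P_T$, the output is independent of $a_{T+1}$. So in the true experiment it identifies $a_{T+1}$ with probability at most $p^{-4}+\varepsilon_T=o(1)$. □

The proof of Lemma 2 shows that the same functions $f$ are also sums of *convex* elements of polylogarithmic dimension. One groups the terms by wires and gives each $\Theta$ a share of $\mu\|x\|^2$. Thus a convex decomposition can exist without making the equations easy. A nearly linear bound such as that of [6] depends on access to the individual convex elements.

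## Conclusion

Strongly monotone systems with a known pattern of polylogarithmic sparsity and a quasipolynomial condition number can require $n^{6/5-o(1)}$ evaluations of single equations. No choice of search direction, preconditioner or rule for selecting equations can guarantee nearly linear cost on this class.

We have not determined the optimal exponent. The centre of gravity method [8] solves these systems with $O(n\log L)$ evaluations of the whole map, so the exponent lies between $6/5$ and $2$. The constant $C$ in our proof is very large, and the theorem says nothing about problems of practical size or about tridiagonal systems such as those in [2]. We also leave open whether a bound $n^{1+c}$, $c>0$, holds when each equation involves a bounded number of variables.

## References

1. Solodov, M. V., Svaiter, B. F.: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Springer (1998)
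2. Koorapetse, M., Kaelo, P.: Self adaptive spectral conjugate gradient method for solving nonlinear monotone equations. J. Egypt. Math. Soc. **28** (2020)
3. Hamiss, K., Alshahrani, M., Syed, M. N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)
4. Curtis, A. R., Powell, M. J. D., Reid, J. K.: On the estimation of sparse Jacobian matrices. J. Inst. Math. Appl. **13**, 117–119 (1974)
5. Griewank, A., Toint, Ph. L.: On the existence of convex decompositions of partially separable functions. Math. Program. **28**, 25–49 (1984)
6. Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
7. Dong, S., Lee, Y. T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365 (2020)
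8. Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
9. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
10. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
11. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
12. Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)
13. Kautz, W. H., Singleton, R. C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory **10**, 363–377 (1964)
14. Ishai, Y., Sahai, A., Wagner, D.: Private circuits: securing hardware against probing attacks. In: CRYPTO 2003, pp. 463–481. Springer (2003)
15. Ta-Shma, A., Umans, C., Zuckerman, D.: Lossless condensers, unbalanced expanders, and extractors. Combinatorica **27**, 213–240 (2007)
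16. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. **49**, 149–167 (1994)
17. Trevisan, L.: Extractors and pseudorandom generators. J. ACM **48**, 860–879 (2001)
18. Sipser, M., Spielman, D. A.: Expander codes. IEEE Trans. Inf. Theory **42**, 1710–1722 (1996)
19. Bluestein, L. I.: A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoust. **18**, 451–455 (1970)
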